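\documentclass[11pt]{article}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PC}{\mathcal{P}_{\mathcal{C}}}

\begin{document}

\title{A short proof of the complexity bound for the subgradient method with non-monotone line search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the iteration-complexity theorem of Ferreira, Grapiglia, Santos and Souza for the projected subgradient method with non-monotone line search. When the line search inequality is written in terms of the best function value, the value at the current iterate cancels and the theorem follows by summation. The bound obtained is sharper than the original one, allows the Armijo parameter $1/2$, and needs no minimizer. One constant in the preprint version of the theorem has to be corrected, as we show by examples.
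\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The subgradient method is one of the oldest tools of non-differentiable convex optimization; see \cite{Beck,Polyak,Shor}. Its steps are usually chosen in advance, because a search for descent along a negative subgradient may fail. Non-monotone line searches, which come from smooth optimization \cite{GrapigliaSachs,GLL,ZhangHager}, have been combined with subgradients for convex problems \cite{FGSS,KKO} and for certain nonconvex ones \cite{ACPT,KKL}.

Ferreira, Grapiglia, Santos and Souza \cite{FGSS} relax the Armijo test by a tolerance $\gamma_k$. Their main result \cite[Theorem~3.7]{FGSS} states\footnote{All numbering and comments refer to the arXiv version of April 2022. We have not compared it with the journal version.} that, for $\rho>1/2$ and a solution $x^*$,
\begin{equation}\label{eq:old}
\min_{1\le k\le N}f(x_k)-f^*\le
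\frac{\rho\|x_1-x^*\|^2+\beta c\sum_{k=1}^N\gamma_k^2}{(2\rho-1)\,\beta\,\Theta\sum_{k=1}^N\gamma_{k+1}},
\end{equation}
and that the left side therefore tends to zero if $\sum_{k=1}^N\gamma_k^2/\sum_{k=1}^N\gamma_{k+1}\to0$. Here $c,\beta,\rho$ are parameters of the method, $L$ is a Lipschitz constant of $f$, and $\Theta=\min\{1,1/((1+\rho)L^2)\}$ comes from a lower estimate for the steps. This value of $\Theta$ overlooks the initial step and the cap on the steps, and \eqref{eq:old} can fail if either is small. We prove \eqref{eq:old} for all parameters with a corrected constant. We also prove it with the printed constant on every run for which the step estimate of \cite{FGSS} is true.

The only earlier proof we know is the one in \cite{FGSS}, which uses four lemmas. A continuity argument shows that the search ends, the classical distance inequality is derived, and an argument by contradiction bounds the steps from below. The fourth lemma combines these, using $f(x_{k+1})\ge f^*$ to absorb the quadratic term into the optimality gap. That absorption produces the factor $2\rho-1$.

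The proof below consists of one short lemma and one computation. The lemma notes that all small steps are accepted, which gives termination and the step bound together. The computation compares $f(x_k)$ with the best value found, instead of with $f^*$. Then $f(x_k)$ cancels and there is nothing to absorb, so neither the factor $2\rho-1$ nor the optimality of $x^*$ enters.

Several ideas are borrowed. Expanding a squared distance and telescoping is classical. The Lipschitz estimate in Lemma~\ref{le:step}, and the use of the line search to control the quadratic term, are in \cite{FGSS}. The cancellation is the one used for gradient methods with backtracking by Beck and Teboulle \cite{BeckTeboulle} and, with a tolerance, by Nesterov \cite{Nesterov15,Nesterov25}. Indeed, without constraints and with $\rho=1/2$, the relaxed Armijo test is Nesterov's test. Finally, inequality \eqref{eq:polyak} says that the step is at most twice Polyak's step \cite{Polyak} with $f^*$ estimated by a best value minus $\gamma_k$, a familiar type of estimate \cite{Boyd}. Our contribution is to use these ideas to shorten and sharpen the analysis of this method.

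Section~\ref{sec:pre} recalls two textbook facts. Section~\ref{sec:main} contains the method and the proof, which is Lemma~\ref{le:step} together with Theorem~\ref{th:main}, and then derives the other theorems of \cite{FGSS}. Section~\ref{sec:ex} shows why the correction is needed, and Section~\ref{sec:con} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:pre}

We write $\N=\{1,2,\dots\}$, and $\PC$ for the Euclidean projection onto a nonempty closed convex set $\cC\subset\R^n$. The following facts can be found in \cite{Beck}.

\begin{proposition}\label{pr:sub}
If $f:\R^n\to\R$ is convex, then $\partial f(y)\ne\varnothing$ for all $y$, and $\langle s,x-y\rangle\le f(x)-f(y)$ for all $s\in\partial f(y)$ and $x\in\R^n$. If $f$ is $\sigma$-strongly convex, then $\frac{\sigma}{2}\|x-y\|^2$ may be subtracted from the right side.
\end{proposition}

\begin{proposition}\label{pr:proj}
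For all $y\in\R^n$ and $x\in\cC$, $\|\PC(y)-x\|\le\|y-x\|$.
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Subgradient method with non-monotone line search}\label{sec:main}

The problem is to minimize a convex function $f:\R^n\to\R$ over $\cC$. Let $f^*:=\inf_{\cC}f$, and let $\Omega^*$ be the possibly empty set of minimizers. The method of \cite{FGSS} can be written as follows, with $t_k$ standing for the step $\beta^{\ell_k}\alpha_k$ of that paper.

\begin{algorithm}\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Take $x_1\in\cC$, $c,\alpha_1>0$, $\beta,\rho\in(0,1)$ and positive numbers $\gamma_1\ge\gamma_2\ge\cdots$. Put $k=1$.
\item[Step 1.] Take $s_k\in\partial f(x_k)$, and stop if $s_k=0$.
\item[Step 2.] Let $t_k$ be the first of the trials $t=\beta\alpha_k,\ \beta^2\alpha_k,\ \dots$ such that
\begin{equation}\label{eq:test}
t\le c\beta\gamma_k,\qquad f(\PC(x_k-ts_k))\le f(x_k)-\rho t\|s_k\|^2+\gamma_k.
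\end{equation}
\item[Step 3.] Put $x_{k+1}:=\PC(x_k-t_ks_k)$ and $\alpha_{k+1}:=t_k/\beta$. Increase $k$ by one and return to Step~1.
\end{description}
\end{algorithm}

If the method stops, it has found a minimizer, so we consider infinite runs. The standing assumption is:
\begin{enumerate}
\item[(H1)] for some $L>0$, $f$ is $L$-Lipschitz on $\cC$ and $\|s_k\|\le L$ for all $k$.
\end{enumerate}
This is the Lipschitz hypothesis as it is used in \cite{FGSS}, where Proposition~2.2 identifies it with a bound on the subgradients. It holds, for instance, if $f$ is $L$-Lipschitz on an open set containing $\cC$. The constant that replaces $\Theta$ is
\[
\theta:=\min\Big\{\frac{\alpha_1}{\gamma_1},\ c\beta,\ \frac{1}{(1+\rho)L^2}\Big\}.
\]

\begin{lemma}\label{le:step}
Step~2 terminates, and
\begin{equation}\label{eq:step}
\beta\theta\gamma_k\le t_k\le\beta c\gamma_k,\qquad\forall k\in\N.
\end{equation}
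\end{lemma}

\begin{proof}
Every $t\in(0,\theta\gamma_k]$ satisfies \eqref{eq:test}, because $\theta\le c\beta$ and, by (H1) and Proposition~\ref{pr:proj},
\[
f(\PC(x_k-ts_k))-f(x_k)+\rho t\|s_k\|^2\le(1+\rho)L^2t\le\gamma_k.
\]
So the search ends. Since $\alpha_{k+1}$ is either $\alpha_k$ or a rejected trial,
\[
t_k/\beta=\alpha_{k+1}\ge\min\{\alpha_k,\theta\gamma_k\}\ge\dots\ge\min\{\alpha_1,\theta\gamma_1,\dots,\theta\gamma_k\}=\theta\gamma_k.
\]
The upper bound is part of \eqref{eq:test}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Convergence analysis}

Denote the best of the first $N$ values by $\varphi_N:=\min\{f(x_1),\dots,f(x_N)\}$.

\begin{theorem}\label{th:main}
Let $\rho\ge1/2$. For every $x\in\cC$ and $N\in\N$,
\begin{equation}\label{eq:main}
\varphi_N-f(x)\le\frac{\frac12\|x_1-x\|^2+\beta c\sum_{k=1}^N\gamma_k^2}{\beta\theta\sum_{k=1}^N\gamma_k}.
\end{equation}
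In particular, $\varphi_N\to f^*$ if $\sum_{k=1}^N\gamma_k^2/\sum_{k=1}^N\gamma_{k+1}\to0$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:main} does not involve the $N$th step. So, within this proof, we reset $t_N:=\beta\theta\gamma_N$ and $x_{N+1}:=\PC(x_N-t_Ns_N)$, which preserves \eqref{eq:step}. Then
\begin{equation}\label{eq:polyak}
\tfrac12t_k\|s_k\|^2\le f(x_k)-\varphi_N+\gamma_k,\qquad k=1,\dots,N.
\end{equation}
For $k<N$ this follows from \eqref{eq:test}, since $\rho\ge1/2$ and $f(x_{k+1})\ge\varphi_N$. For $k=N$ it follows from $t_NL^2\le\gamma_N$ and $f(x_N)\ge\varphi_N$. Adding \eqref{eq:polyak} to $\langle s_k,x-x_k\rangle\le f(x)-f(x_k)$ cancels $f(x_k)$, so Proposition~\ref{pr:proj} gives
\begin{equation}\label{eq:one}
\begin{aligned}
\|x_{k+1}-x\|^2-\|x_k-x\|^2
&\le2t_k\big(\langle s_k,x-x_k\rangle+\tfrac12t_k\|s_k\|^2\big)\\
&\le2t_k\big(f(x)-\varphi_N+\gamma_k\big).
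\end{aligned}
\end{equation}
Summing over $k=1,\dots,N$, we obtain
\[
\varphi_N-f(x)\le\frac{\frac12\|x_1-x\|^2+\sum_{k=1}^Nt_k\gamma_k}{\sum_{k=1}^Nt_k},
\]
and \eqref{eq:step} turns this into \eqref{eq:main}.

For fixed $x$, the right side of \eqref{eq:main} is at most a constant times $\sum_{k=1}^N\gamma_k^2/\sum_{k=1}^N\gamma_{k+1}$, because $\sum_{k=1}^N\gamma_k^2\ge\gamma_1^2$. If this ratio tends to zero, then $f^*\le\lim_N\varphi_N\le f(x)$ for all $x\in\cC$.
\end{proof}

\begin{remark}\label{re:compare}
Take $x=x^*\in\Omega^*$ and $1/2<\rho<1$. Since $2\rho-1<1$ and $\gamma_{k+1}\le\gamma_k$, inequality \eqref{eq:main} is stronger than \eqref{eq:old} with $\theta$ in place of $\Theta$. With the printed $\Theta$, inequality \eqref{eq:old} follows in each of two cases.
\begin{enumerate}
\item[(a)] The parameters satisfy $\min\{\alpha_1/\gamma_1,c\beta\}\ge(2\rho-1)\Theta$. Then $\theta\ge(2\rho-1)\Theta$, and \eqref{eq:main} applies directly.
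\item[(b)] The run satisfies $\alpha_{k+1}\ge\Theta\gamma_{k+1}$ for $k\le N$, which is the estimate used in the proof of \cite[Lemma~3.5]{FGSS}. In the proof above, use the lower bound $t_k\ge\beta\Theta\gamma_{k+1}$ and reset $t_N$ to $\beta\Theta\gamma_{N+1}$. This value does not exceed the true step, and it satisfies $t_NL^2\le\gamma_N$. We get \eqref{eq:main} with denominator $\beta\Theta\sum_{k=1}^N\gamma_{k+1}$, hence \eqref{eq:old}.
\end{enumerate}
Thus no case established by the argument of \cite{FGSS} is lost. Our proofs also apply if Step~2 starts from the trial $t=\alpha_k$, as this only adds the possibility $\alpha_{k+1}=\alpha_k/\beta>\alpha_k$ in Lemma~\ref{le:step}.
\end{remark}

The rest of this section is not needed for the main theorem. It shows that the same computation gives the other theorems of \cite{FGSS}, with the corrected constant. Theorem~3.10 there follows from \eqref{eq:main}, since $\gamma_k=1/\sqrt{k}$ gives $\sum_{k=1}^N\gamma_k\ge\sqrt N$ and $\sum_{k=1}^N\gamma_k^2\le1+\ln N$. Theorem~3.11 follows from $\sum_{k=1}^N\gamma_k\ge N\gamma_{N+1}$. For Theorem~3.13 we use, as \cite{FGSS} does, the quasi-Fej\'er argument \cite{Combettes}.

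\begin{theorem}
Suppose that $\rho\ge1/2$, $\Omega^*\ne\varnothing$ and $\sum_k\gamma_k^2<\infty$. Then $(x_k)_{k\in\N}$ is bounded. If also $\sum_k\gamma_k=\infty$, it converges to a point of $\Omega^*$.
\end{theorem}

\begin{proof}
By \eqref{eq:test}, every true step satisfies \eqref{eq:polyak}, hence \eqref{eq:one}, with $f(x_{k+1})$ in place of $\varphi_N$. With \eqref{eq:step} this gives, for all $x^*\in\Omega^*$ and $k\in\N$,
\[
\|x_{k+1}-x^*\|^2+2\beta\theta\gamma_k\big(f(x_{k+1})-f^*\big)\le\|x_k-x^*\|^2+2\beta c\gamma_k^2.
\]
By summation, the iterates are bounded and $\sum_k\gamma_k(f(x_{k+1})-f^*)<\infty$. If $\sum_k\gamma_k=\infty$, then $\liminf_kf(x_k)=f^*$, so a subsequence converges to some $\bar x\in\Omega^*$. Taking $x^*=\bar x$ yields
\[
\sup_{k\ge m}\|x_k-\bar x\|^2\le\|x_m-\bar x\|^2+2\beta c\sum_{j\ge m}\gamma_j^2,
\]
and the right side tends to zero along that subsequence.
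\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Convergence analysis for a compact set or a strongly convex function}

The next two results correspond to \cite[Theorems~3.15 and~3.16]{FGSS}. The ways of summing are the standard ones used there and in \cite[Chapter~8]{Beck}. In both proofs the $N$th step is reset as in Theorem~\ref{th:main}, and $x^*$ is a minimizer, which exists under either hypothesis.

\begin{theorem}
Suppose that $\rho\ge1/2$, $\gamma_k=1/\sqrt{k}$, and $\|x-y\|^2\le D$ for all $x,y\in\cC$. Then
\[
\varphi_N-f^*\le\frac{D+2\beta c}{\beta\theta\sqrt N},\qquad\forall N\in\N.
\]
\end{theorem}

\begin{proof}
Sum \eqref{eq:one}, with $x=x^*$, over the $\lceil N/2\rceil$ indices $k=\lfloor N/2\rfloor+1,\dots,N$, and apply \eqref{eq:step}. Over these indices, $\sum\gamma_k^2\le1$ and $\sum\gamma_k\ge\sqrt N/2$.
\end{proof}

\begin{theorem}
Suppose that $\rho\ge1/2$ and that $f$ is $\sigma$-strongly convex with $\sigma>0$. Put $\theta_0:=\min\{c\beta,1/((1+\rho)L^2)\}$, and take $\gamma_k=2/(\sigma\beta\theta_0k)$ and $\alpha_1\ge2/(\sigma\beta)$. Then
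\[
\varphi_N-f^*\le\frac{8c}{\sigma\beta\theta_0^2(N+3)},\qquad\forall N\in\N.
\]
\end{theorem}

\begin{proof}
The condition on $\alpha_1$ gives $\theta=\theta_0$, so $\sigma t_k\ge2/k\ge2/(k+1)$. By Proposition~\ref{pr:sub}, we may subtract $\sigma t_k\|x_k-x\|^2$ from the last member of \eqref{eq:one}. Hence, for $k\le N$,
\[
\|x_{k+1}-x^*\|^2\le\frac{k-1}{k+1}\|x_k-x^*\|^2-\frac{4(\varphi_N-f^*)}{\sigma k}+\frac{2\beta c\gamma_1^2}{k^2}.
\]
Multiply by $k(k+1)$ and sum, using $(k+1)/k\le2$. The result is $2N(N+3)(\varphi_N-f^*)/\sigma\le4\beta c\gamma_1^2N$, which is the claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Illustrative examples}\label{sec:ex}

These examples show that \eqref{eq:old} cannot hold with the printed $\Theta$ for all parameters, and that the Lipschitz hypothesis must include the bound on $s_k$. Fix $\beta\in(0,1)$ and $\rho\in(1/2,1)$. For $M\ge0$, let
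\[
f(u,v)=|u|+Mv,\qquad\cC=\R\times\{0\},\qquad x_1=(1,0),\qquad\gamma_k=1/\sqrt k.
\]
Then $f$ is $1$-Lipschitz on $\cC$, $x^*=0$ and $f^*=0$. With $L=1$, the right side of \eqref{eq:old} is independent of $\alpha_1$ and $M$, increases with $c$, and tends to zero as $N\to\infty$. Fix $N$ so that it is below $1/2$ for all $c\le1$.

Write $x_k=(u_k,0)$. While $u_k>0$, we have $s_k=(1,M)$ and $u_{k+1}=u_k-t_k$. If all such steps satisfy $t_k\le1/(2N)$, then $\varphi_N>1/2$ and \eqref{eq:old} fails. This happens in each of the following cases.
\begin{enumerate}
\item[(i)] $M=0$, $c=1$ and $\alpha_1\le1/(2N)$. Here $t_k\le\alpha_k\le\alpha_1$.
\item[(ii)] $M=0$, $c\le1/(2N)$ and $\alpha_1$ is arbitrary. Here $t_k\le c\beta\gamma_k\le c$.
\item[(iii)] $c=\alpha_1=1$ and $\rho M^2\ge2N+1$. Here \eqref{eq:test} gives $\rho M^2t_k\le f(x_k)-f(x_{k+1})+\gamma_k\le t_k+1$.
\end{enumerate}
In (i) and (ii), $f$ is $1$-Lipschitz on all of $\R^2$, so the constant must take account of $\alpha_1$ and $c$, as $\theta$ does. Case (iii) shows that a Lipschitz constant for the restriction of $f$ to $\cC$ is not enough.

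%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:con}

The complexity bound for Algorithm~\ref{alg} rests on two facts: all steps up to $\theta\gamma_k$ are accepted, and accepted steps obey a Polyak-type bound. Together they give the theorem of \cite{FGSS}, with its constant corrected, in a form that holds for every feasible comparison point and stays finite at $\rho=1/2$.

\begin{thebibliography}{99}\small

\bibitem{ACPT} F.~J. Arag\'on-Artacho, R.~Campoy, P.~P\'erez-Aros, and D.~Torregrosa-Bel\'en, \emph{Nonmonotone subgradient methods based on a local descent lemma}, arXiv:2510.19341, 2025.

\bibitem{Beck} A.~Beck, \emph{First-Order Methods in Optimization}, SIAM, Philadelphia, 2017.

\bibitem{BeckTeboulle} A.~Beck and M.~Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp.~183--202.

\bibitem{Boyd} S.~Boyd, \emph{Subgradient methods}, lecture notes for EE364b, Stanford University.

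\bibitem{Combettes} P.~L. Combettes, \emph{Quasi-Fej\'erian analysis of some optimization algorithms}, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, pp.~115--152.

\bibitem{FGSS} O.~P. Ferreira, G.~N. Grapiglia, E.~M. Santos, and J.~C.~O. Souza, \emph{A subgradient method with non-monotone line search}, arXiv:2204.10009, 2022; Comput. Optim. Appl., 84 (2023), pp.~397--420.

\bibitem{GrapigliaSachs} G.~N. Grapiglia and E.~W. Sachs, \emph{On the worst-case evaluation complexity of non-monotone line search algorithms}, Comput. Optim. Appl., 68 (2017), pp.~555--577.

\bibitem{GLL} L.~Grippo, F.~Lampariello, and S.~Lucidi, \emph{A nonmonotone line search technique for Newton's method}, SIAM J. Numer. Anal., 23 (1986), pp.~707--716.

\bibitem{KKL} C.~Kanzow, J.~Kr\"uger, and L.~Lehmann, \emph{Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems}, arXiv:2609.02517, 2026.

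\bibitem{KKO} N.~Kreji\'c, N.~Krklec Jerinki\'c, and T.~Ostoji\'c, \emph{Spectral projected subgradient method for nonsmooth convex optimization problems}, arXiv:2203.12681, 2022.

\bibitem{Nesterov15} Yu.~Nesterov, \emph{Universal gradient methods for convex optimization problems}, Math. Program., 152 (2015), pp.~381--404.

\bibitem{Nesterov25} Yu.~Nesterov, \emph{Universal complexity bounds for universal gradient methods in nonlinear optimization}, arXiv:2509.20902, 2025.

\bibitem{Polyak} B.~T. Polyak, \emph{Minimization of unsmooth functionals}, USSR Comput. Math. Math. Phys., 9(3) (1969), pp.~14--29.

\bibitem{Shor} N.~Z. Shor, \emph{Minimization Methods for Non-Differentiable Functions}, Springer, Berlin, 1985.

\bibitem{ZhangHager} H.~Zhang and W.~W. Hager, \emph{A nonmonotone line search technique and its application to unconstrained optimization}, SIAM J. Optim., 14 (2004), pp.~1043--1056.

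\end{thebibliography}

\end{document}
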